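# Finding Good Partitions for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned Kernel Ridge Regression (KRR) is accurate when the effective dimensions of its cells add up to little more than the effective dimension of the whole. For general kernels, existing guarantees assume that such a *good* partition is supplied. We study whether one can be found. Call a partition *hereditarily good* if it stays good on every subset of the data. We give a deterministic polynomial-time algorithm that uses only the kernel matrix and applies to every kernel and every number of cells. If some balanced partition of $n$ points is hereditarily good up to a factor $n^{o(1)}$, the algorithm returns an exactly balanced partition whose goodness is within $n^{o(1)}$ of optimal. The resulting error bound has the same exponent as the bound for the best balanced partition. No condition on angles, eigenfunctions or geometry is needed, and conditioning enters only through its logarithm. We extend the result to partitions of the input space. Finally, under a planted dense subgraph hypothesis, heredity cannot be dropped: given only that a partition of goodness at most $5$ exists, no efficient algorithm finds one of goodness $n^{1/100}$.

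## 1 Introduction

Kernel Ridge Regression on $n$ samples requires solving an $n\times n$ linear system. A common way to reduce this cost is to cut the input space into $m$ cells, fit KRR in each cell, and answer each query with the estimate of its own cell. Tandon, Si, Ravikumar and Dhillon [1] analyzed this $DC$-estimator for general kernels. They showed that the price of partitioning is governed by a *goodness measure* $g(\lambda)$, the sum of the local effective dimensions divided by the global one. When $g(\lambda)=O(1)$, and under moment conditions, their estimator attains minimax rates.

Their analysis leaves open where the partition comes from. They use $k$-means and kernel $k$-means in experiments, and suggest $g(\lambda)$ as a guide to the choice. An arbitrary partition can be worse than the best one by a factor of order $m$. Kernel $k$-means can lose a factor of order $n^{1/3}$ even when the kernel matrix is block diagonal (Section 5.1).

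This paper shows that the answer depends on whether goodness survives the removal of data.

* **Hereditary goodness is constructive.** Suppose some balanced partition inflates the effective dimension of every subset of the sample by at most $\omega$. Then we can compute a balanced partition that inflates the effective dimension of the sample by at most $n^{\delta}(\omega\log n)^{O_\delta(1)}$, for every $\delta>0$ (Theorem 1, stated here for polynomially bounded condition number). The number of cells is arbitrary.
* **Goodness alone is not.** Under a planted dense subgraph hypothesis, a polynomial factor must be lost even when a partition with $g(\lambda)\le5$ exists (Theorem 3).

The algorithm keeps a neighborhood for each point and repeatedly rebuilds it. Two points become neighbors when their current neighborhoods span similar directions, after the most widely shared directions have been conditioned away. We show that each round either exposes a set of low effective dimension, or enlarges the neighborhoods while keeping a noticeable fraction of them inside the unknown cells. The second outcome can occur only a few times.

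Our subject is polynomial-time computability. We do not claim that the search is cheaper than one KRR solve on the sample used for it.

### 1.1 Related Work

Meister and Steinwart [2] obtain optimal rates for Gaussian kernels with geometrically chosen cells. For general kernels, [1] and Mücke [3] assume a relation between local and global effective dimensions. Carratino et al. [4] select Voronoi cells in feature space greedily. Their error bound involves the smallest principal angle between the resulting cells, and does not compare these cells with the best partition. Sums of regularized log-determinants have been used to choose clusters [5] and blocks for variational Gaussian processes [6]. We know of no earlier worst-case guarantee for constructing a good partition with many cells for a general kernel.

For finite-rank kernels the problem is a form of subspace clustering. The classical case of independent subspaces [7] is $\omega=1$. Guarantees for dependent subspaces typically restrict their angles or the distribution of points within them [8, 9]. Hardt and Moitra [10] recover a subspace holding more than its proportional share of the points, and give evidence of hardness beyond that threshold. When $\omega>1$, our cells may all hold less than their share. For general submodular functions, the related problems of load balancing and cardinality-constrained minimization have ratio about $\sqrt{n/\log n}$, which is optimal in the value-oracle model [11].

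We borrow several ideas. Measuring an algorithm against a hereditary optimum follows discrepancy theory [12]. Growing neighborhoods inside a hidden set appears in algorithms for dense subgraphs [13] and small-set expansion [14]. Our peeling step is that of Charikar [15], and our conditioning step resembles global correlation rounding [16]. Comparing local subspaces by their principal angles was proposed as a heuristic by Yan and Pollefeys [17].

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 states its guarantees. Section 5 treats specific cases and hardness. All proofs are in the appendix.

## 2 Preliminaries and Problem Setup

**The $DC$-estimator.** Let $K$ be a kernel with RKHS $\mathcal H$ and features $\phi_x=K(x,\cdot)$. Let $V$ index $n\ge2$ covariates, with responses $y_x=f^*(x)+\eta_x$. The noise variables are independent and centered, with variance at most $\sigma^2$. Let $m$ divide $n$ and put $s=n/m$. A partition is *balanced* if it has $m$ cells of size $s$. On a cell $C$, the $DC$-estimator minimizes
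$$\frac1{|C|}\sum_{x\in C}(y_x-f(x))^2+\lambda\|f\|_{\mathcal H}^2 .$$

**Effective dimension and goodness.** Put $t=\lambda/m$ and $v_x=\phi_x/\sqrt{nt}$. For $A\subseteq V$ define
$$\Sigma_A=\sum_{x\in A}v_x\otimes v_x,\qquad P_A=\Sigma_A(I+\Sigma_A)^{-1},\qquad S(A)=\operatorname{Tr}P_A .$$
Thus $S(A)$ is the effective dimension of $A$ at scale $t$. Let $S_\lambda=\operatorname{Tr}\Sigma_V(mI+\Sigma_V)^{-1}$ be the effective dimension of $V$ at scale $\lambda$. For a balanced partition $\mathcal C$ and the empirical distribution, the goodness measure of [1] is
$$g(\mathcal C)=\frac{\sum_i S(C_i)}{S_\lambda}.$$
Let $g^*$ be its minimum over balanced partitions. Every partition satisfies
$$\sum_iS(C_i)\ \ge\ \sum_i\operatorname{Tr}\Sigma_{C_i}(I+\Sigma_V)^{-1}=S(V).\tag{1}$$

**Log-determinants.** Let
$$F(A)=\log\det(I+\Sigma_A),\qquad F(A\mid J)=F(A\cup J)-F(J).$$
The function $F$ is monotone and submodular, so $F(A\mid J)$ decreases as $J$ grows. Put
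$$\ell=1+\log(1+\|\Sigma_V\|),\qquad L=\lceil\log_2n\rceil .$$
If $K(x,x)\le1$ and $\lambda\ge n^{-O(1)}$, then $\ell=O(\log n)$. For $0\le z<1$ we have
$$z\le-\log(1-z)\le z\Big(1+\log\frac1{1-z}\Big).\tag{2}$$
Applying this to the eigenvalues of $P_A$ gives
$$S(A)\le F(A)\le\ell\,S(A).\tag{3}$$

**Conditioning.** For $J\subseteq V$ define
$$\Sigma_{A|J}=(I+\Sigma_J)^{-1/2}\,\Sigma_{A\setminus J}\,(I+\Sigma_J)^{-1/2},\qquad P_{A|J}=\Sigma_{A|J}(I+\Sigma_{A|J})^{-1}.$$
Then $F(A\mid J)=\log\det(I+\Sigma_{A|J})$ and $\operatorname{Tr}P_{A|J}\le F(A\mid J)\le F(A)$. Since $z/(1+z)$ is operator monotone, $B\subseteq A$ implies $0\preceq P_{B|J}\preceq P_{A|J}\preceq I$.

All these quantities can be computed from the kernel matrix. Running times count real arithmetic operations, including square roots and logarithms.

## 3 The Partitioning Algorithm

The algorithm covers $V$ greedily by small sets with a low *cost per point* $F(A)/|A|$. We first describe the search for one such set inside the set $U$ of uncovered points.

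Write $N=|U|$ and $\rho=F(U)/N$. If some $x\in U$ has $F(\{x\})\le\rho$, the search returns $\{x\}$. Assume from now on that there is no such point.

**Layers.** To *peel* a set $A\subseteq U$, repeatedly delete from the current set $A'$ a point $y$ maximizing $F(\{y\}\mid A'\setminus\{y\})$. For $w\in\{2\rho,4\rho,\dots,2^L\rho\}$, the *layer* $A[w]$ consists of the points deleted while $w/2<F(A')\le w$. Every nonempty subset of $U$ has $\rho<F\le N\rho$, so the $L$ layers partition $A$.

**Neighborhood systems.** An *$a$-system* is a family $(A_x)_{x\in U}$ of subsets of $U$ in which every set has at most $a$ points and every point lies in at most $a$ sets. Its *candidates* are the nonempty layers $A_x[w]$, each truncated arbitrarily to $2s$ points if it is larger.

A system has one *child* for every choice of a layer value $w$, a power of two $b\in[2,4n^2]$, and a threshold $\theta\in\{2^{-1},\dots,2^{-3L}\}$. The child is built as follows.

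1. Set $J=\emptyset$. Throughout, let
$$W(x,x')=\frac1w\operatorname{Tr}\big(P_{A_x[w]\,|\,J}\;P_{A_{x'}[w]\,|\,J}\big).$$
2. While some $x$ has $\sum_{x'\in U}W(x,x')>b$, add $A_x[w]$ to $J$ and recompute $W$.
3. Output the sets $\{x':W(x,x')>\theta\}$, for $x\in U$.

The matrix $W$ is symmetric and nonnegative, so the child is a $(b/\theta)$-system.

**The search.** Start from the $1$-system $A_x=\{x\}$ and generate all descendants to depth $\lceil\log_2L\rceil$. Return the candidate with the least cost per point.

**The partition.** Starting from $U=V$, run the search, remove the returned set from $U$, and repeat until $U$ is empty. List the points in order of removal and cut the list into $m$ blocks of length $s$. These blocks form the output $\widehat{\mathcal C}$.

The algorithm uses no responses, and it has no parameters other than $m$ and $\lambda$.

## 4 Goodness of $\widehat{\mathcal C}$

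### 4.1 Assumption

**Definition 1.** The *hereditary goodness* of a partition $\mathcal C$ of $V$ is the least $\omega\ge1$ such that
$$\sum_iS(C_i\cap B)\le\omega\,S(B)\qquad\text{for all }B\subseteq V .$$

This has an exact statistical meaning. Give $f^*$ the Gaussian process prior with covariance $\sigma^2K/(nt)$, and let the noise be $\mathcal N(0,\sigma^2)$. The posterior mean computed from a set $A$ is a KRR estimate, and its expected total squared error on $A$ is $\sigma^2S(A)$. So $\omega$ is the largest factor by which partitioning increases the Bayes risk, over all ways of thinning the design.

**Assumption 1.** Some partition $\mathcal C=\{C_i\}$ of $V$, with cells of size at most $2s$, has hereditary goodness at most $\omega$.

Neither $\mathcal C$ nor $\omega$ is known to the algorithm. Put $\Omega=\ell\omega$. By (3),
$$\sum_iF(C_i\cap B)\le\Omega\,F(B)\qquad\text{for all }B\subseteq V.\tag{4}$$

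### 4.2 Supporting Bounds

The first lemma relates the affinity used by the algorithm to the effect of conditioning.

**Lemma 1 (Affinity).** For all $A,B,J\subseteq V$,
$$\operatorname{Tr}(P_{A|J}P_{B|J})\ \le\ F(A\mid J)-F(A\mid B\cup J)\ \le\ \ell\operatorname{Tr}(P_{A|J}P_{B|J})+\operatorname{Tr}\Sigma_{A\cap B|J}(I+\Sigma_{B|J})^{-1}.$$

The second shows that every large part of a layer carries a fair share of its cost, and that Step 2 conditions on little.

**Lemma 2 (Layers and Conditioning).** Consider an $a$-system.

1. $F(A_x[w])\le w$, and every $B\subseteq A_x[w]$ has $F(B)\ge w|B|/(2\ell a)$.
2. Always $W\le1$. Step 2 runs at most $N/b$ times and ends with $F(J)\le wN/b$. If $b\ge N$, it ends with $J=\emptyset$.

The third is the only place where heredity is used. It says that conditioning on an arbitrary set can be imitated inside the cells.

**Lemma 3 (Localization).** Under Assumption 1, for every $J\subseteq V$ there are sets $D_i\subseteq C_i$ with
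$$\sum_iF(D_i)\le2\Omega F(J),\qquad F(B\mid D_i)\le2\Omega F(B\mid J)\quad\text{for all $i$ and all }B\subseteq C_i .$$

### 4.3 Bounds on Goodness and Error

Let $C(x)$ be the cell of $\mathcal C$ containing $x$. The *purity* of an $a$-system is
$$\frac1{aN}\sum_{x\in U}|A_x\cap C(x)| .$$
The initial system has purity $1$, and an $a$-system has purity at most $n/a$. For an integer $r\ge1$, which appears only in the analysis, put
$$\Lambda=768\,\ell^4L^3\,\Omega\,(8\Omega)^{2r}\,n^{1/r}.$$

**Lemma 4 (Growth).** Let Assumption 1 hold. Suppose an $a$-system has purity at least $\alpha$, where $\alpha^2/\Lambda\ge1/n$, and let $M\ge\Lambda/\alpha$. Then at least one of the following holds.

1. Some candidate of the system has cost per point at most $ML\rho/\alpha$.
2. Some child is an $a'$-system with $a'\ge Ma$ and purity at least $\alpha^2/\Lambda$.

Iterating this lemma gives the main result.

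**Theorem 1 (Finding a Good Partition).** For every kernel, every $m$ dividing $n$ and every $\lambda>0$, the algorithm runs in time polynomial in $n$ and returns a balanced partition $\widehat{\mathcal C}$. Under Assumption 1,
$$\sum_{i=1}^mS(\widehat C_i)\le R\,S(V),\qquad\text{and hence}\qquad g(\widehat{\mathcal C})\le R\,g^*,$$
where, for a universal constant $c$,
$$R=\min_{q\in\mathbb N}\ n^{2/q}\,(2\omega\ell L)^{c\,q\,4^q}.$$
In particular, $R=n^{o(1)}$ if $\omega\ell=n^{o(1)}$, and $R=n^{O(1/\log\log n)}$ if $\omega\ell=(\log n)^{O(1)}$.

**Corollary 1 (Error of the $DC$-estimator).** Let Assumption 1 hold, let $\hat f$ be the $DC$-estimator on $\widehat{\mathcal C}$, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. For every $f^*$, in $\mathcal H$ or not,
$$\mathbb E\|\hat f-f^*\|_n^2\le\min_{f\in\mathcal H}\Big\{\|f-f^*\|_n^2+\lambda\|f\|_{\mathcal H}^2\Big\}+R\,g^*\,\frac{\sigma^2S_\lambda}{n}.$$
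Under the Gaussian model of Section 4.1, the risk of $\hat f$ is at most $R$ times that of the Bayes estimator using all the data.

### 4.4 Partitions of the Input Space

Now let $x$ follow a distribution on $\mathcal X$. Suppose $\mathcal H$ is separable, $K(x,x)\le1$ and $t\le1$. For measurable $h:\mathcal X\to[0,1]$, put
$$\Sigma[h]=\mathbb E[h(x)\,\phi_x\otimes\phi_x],\qquad S[h]=\operatorname{Tr}\Sigma[h](\Sigma[h]+tI)^{-1}.$$
A *randomized partition* sends $x$ to cell $i$ with probability $h_i(x)$.

**Theorem 2 (Learning a Partition).** Suppose $\mathcal X$ has a partition into $m$ cells $C_i$ of probability $1/m$ such that $\sum_iS[h\mathbf 1_{C_i}]\le\omega S[h]$ for all $h$, where $\omega\ge1$. From $n=O(m^5/t^8)$ unlabeled samples, one can compute in polynomial time a randomized partition which, with probability at least $0.9$, satisfies
$$\max_i\mathbb E\,h_i(x)\le\frac2m,\qquad\sum_{i=1}^mS[h_i]\le R\,\big(S[1]+1\big).$$
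Here $R$ is as in Theorem 1, with $2\omega$ in place of $\omega$ and $\ell=1+\log(1+1/t)$.

This yields a random-design error bound. For a kernel bounded by $1$, a target $f^*$ in its RKHS, and $n'\ge1/t$ samples, Mourtada and Rosasco [18] show that KRR with penalty $t$ has expected squared $L_2$ error at most $4t\|f^*\|^2+2\sigma^2d/n'$. Here $d$ is the effective dimension at scale $t$.

Apply this to the kernel $K(x,x')\mathbf 1\{i=i'\}$ on pairs $(x,i)$, in whose RKHS a target $f^*\in\mathcal H$ has squared norm $m\|f^*\|_{\mathcal H}^2$. This KRR problem separates over the cells. With $n'$ fresh labeled samples, its error is at most
$$4\lambda\|f^*\|_{\mathcal H}^2+\frac{2\sigma^2R\,(S[1]+1)}{n'} .$$

## 5 Bounds under Specific Cases

### 5.1 With Heredity

**Proposition 1 (Sufficient Conditions).** Let $\omega$ be the hereditary goodness of a partition $\mathcal C$.

1. *Bounded overlap.* If $\sum_iP_{C_i}\preceq\nu I$, then $\omega\le\nu+1$.
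2. *Few interacting cells.* Say that two cells interact if $|K(x,x')|>t$ for some $x$ in one and $x'$ in the other. If each cell interacts with at most $\nu$ cells, counting itself, then $\omega\le\nu+2$.
3. *Finite rank.* If the $v_x$ are integer vectors and $\sum_i\operatorname{rank}(C_i\cap B)\le\nu\operatorname{rank}(B)$ for all $B$, then $\omega\le2\ell^2\nu$.

Condition 1 is weaker than the angle condition of [4]. If the spans of the cells have smallest principal angle $\vartheta$, the Bessel inequality proved there gives $\nu\le1+m^2\cos\vartheta$. Condition 2 covers, for example, Gaussian kernels whose bandwidth is small enough that each cell sees few others, in any ambient dimension.

Condition 3 involves no angles, and $\nu=1$ means that the cells span independent subspaces. Suppose $\nu=n^{o(1)}$ and the vectors have norm at most $2^{n^{o(1)}}$. If some balanced partition satisfies Condition 3, then Theorem 1 and (10) below give
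$$\sum_i\operatorname{rank}(\widehat C_i)\le n^{o(1)}\operatorname{rank}(V).$$

**Kernel $k$-means has no such guarantee.** Take $V=[p]^3$, $m=p\ge2$, $\epsilon=nt=n^{-3}$, and
$$K\big((i,j,l),(i',j',l')\big)=\mathbf 1\{i=i'\}\Big(\mathbf 1\{j=j'\}-\frac1p+\epsilon\,\mathbf 1\{l=l'\}\Big).$$
Grouping by $i$ has $\omega=1$, and $S(V)\le2p^2$ by counting rank.

Balanced kernel $k$-means maximizes the sum of within-cell kernel values. The $\epsilon$ term changes this sum by less than $1/p$. So every optimum keeps each class $(i,j,\cdot)$ whole and separates different classes with the same $i$. Each resulting cell has kernel matrix $\succeq\epsilon I$. The effective dimensions of these cells therefore sum to at least $n/2\ge\frac14n^{1/3}S(V)$.

### 5.2 Without Heredity

We use one instance of the conjectured hardness of planted dense subgraph below the log-density threshold [13]. See [19] for supporting low-degree lower bounds.

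**Hypothesis.** Let $k=\lceil N^{1/10}\rceil$. No randomized polynomial-time algorithm distinguishes, with advantage $1/2$ for all large $N$, between $G(N,N^{-3/4})$ and its union with a copy of $G(k,k^{-4/5})$ placed on $k$ uniformly random vertices.

**Theorem 3 (Hardness).** Under the Hypothesis, no randomized polynomial-time algorithm does the following with probability $2/3$ on all inputs: given a kernel matrix with $K(x,x)\le1$, a number of cells $m$, and $\lambda=1/(2n)$ for which $g^*\le5$, return a balanced partition with $g\le n^{1/100}$.

## 6 Conclusion

For every kernel, the existence of a hereditarily good partition is enough to compute a good one, at a loss that leaves rate exponents unchanged. Under the planted dense subgraph hypothesis, the existence of a merely good partition is not enough. Two questions remain open: whether the factor $n^{O(1/\log\log n)}$ can be made polylogarithmic, and whether the search can be made as cheap as the local fits.

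## 7 Appendix

### 7.1 Proof of Lemma 1

Write $X=\Sigma_{A|J}$, $Y=\Sigma_{B|J}$, $P=P_{A|J}$ and $Q=P_{B|J}$. We have
$$(I+X)^{-1}(I+X+Y)(I+Y)^{-1}=I-PQ .$$
Therefore
$$\Delta:=F(A\mid J)+F(B\mid J)-\log\det(I+X+Y)=-\log\det(I-PQ).$$
The eigenvalues $z$ of $PQ$ lie in $[0,\|P\|]$, so $1/(1-z)\le1+\|\Sigma_V\|$. By (2),
$$\operatorname{Tr}PQ\le\Delta\le\ell\operatorname{Tr}PQ .$$

Next, $X+Y=\Sigma_{A\cup B|J}+\Sigma_{A\cap B|J}$ and $\Sigma_{A\cup B|J}\succeq Y$. Monotonicity and concavity of $\log\det$ give
$$0\le\log\det(I+X+Y)-F(A\cup B\mid J)\le\operatorname{Tr}\Sigma_{A\cap B|J}(I+Y)^{-1}.$$
Add the last two displays and use $F(A\cup B\mid J)-F(B\mid J)=F(A\mid B\cup J)$. ∎

### 7.2 Proof of Lemma 2

**Part 1.** The layer is contained in the current set at the time of its first deletion, so $F(A_x[w])\le w$.

For $y$ in a current set $A'$,
$$F(\{y\}\mid A'\setminus\{y\})=-\log\big(1-\langle v_y,(I+\Sigma_{A'})^{-1}v_y\rangle\big)\ge\langle v_y,(I+\Sigma_{A'})^{-1}v_y\rangle .$$
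The right side sums over $y\in A'$ to $S(A')\ge F(A')/\ell$. Since $|A'|\le a$, every point of $A_x[w]$ had marginal value at least $w/(2\ell a)$ when it was deleted.

Now assemble $B$ in reverse order of deletion. Each point $y$ is added to a subset of the set that remained after its deletion. By submodularity it contributes at least $w/(2\ell a)$.

**Part 2.** We have $wW(x,x')\le\operatorname{Tr}P_{A_x[w]|J}\le w$. In particular, no row sum exceeds $N$, which gives the last claim.

The potential $\sum_{x'}F(A_{x'}[w]\mid J)$ is nonnegative and starts at no more than $wN$. By Lemma 1, each iteration lowers it by more than $wb$. So there are at most $N/b$ iterations, and each raises $F(J)$ by at most $w$. ∎

### 7.3 Proof of Lemma 3

Start with every $D_i$ empty. While some $i$ and some $B\subseteq C_i$ satisfy $F(B\mid D_i)>2\Omega F(B\mid J)$, add $B$ to $D_i$. Each step strictly enlarges a set, so the process stops, and then the second claim holds.

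Let $B_1,B_2,\dots$ be the sets added, and let $k=\sum_iF(D_i)$. By construction, $k\ge2\Omega\sum_jF(B_j\mid J)$. By (4) and submodularity,
$$k\le\Omega F\Big(\bigcup_jB_j\Big)\le\Omega F(J)+\Omega\sum_jF(B_j\mid J)\le\Omega F(J)+\frac k2 .\qquad∎$$

### 7.4 Proof of Lemma 4

**Choosing a layer.** There are $L$ layer values. For one of them, $w$, the sets $B_x=A_x[w]\cap C(x)$ satisfy $\sum_x|B_x|\ge\alpha aN/L$. By Lemma 2,
$$\sum_xF(B_x)\ge\frac{\alpha}{2\ell L}\,wN.\tag{5}$$

Suppose first that $w/\rho\le Ma$. Some $x$ has $|B_x|\ge\alpha a/L$. Since $|B_x|\le2s$, the candidate obtained from $A_x[w]$ has at least $|B_x|$ points. Its cost is at most $w$, so its cost per point is at most $ML\rho/\alpha$. This is the first alternative.

From now on suppose that
$$b_0:=w/\rho>Ma.\tag{6}$$

**Choosing how much to condition.** Let $H$ be the least power of two with $H\ge n^{1/r}$. For $0\le j\le r$ put
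$$b_j=b_0H^j,\qquad u_j=(8\Omega)^{j-r}\frac{\alpha}{2\ell L}.$$
Let $J_0=U$. For $j\ge1$, let $J_j$ be the set produced by Step 2 with parameters $w$ and $b_j$. Then
$$F(J_j)\le wN/b_j\qquad(0\le j\le r).\tag{7}$$
For $j=0$ this is the definition of $\rho$, and otherwise it is Lemma 2.

Put
$$e_j=\frac1{wN}\sum_xF(B_x\mid J_j).$$
We have $e_0=0$. If $j\ge1$ and $b_j\ge N$, then $J_j=\emptyset$, and (5) gives $e_j\ge u_r\ge u_j$. This applies to $j=r$. So there is a first index $j\ge1$ with $e_j\ge u_j$, and it satisfies $e_{j-1}<u_j/(8\Omega)$.

Fix this $j$, and write $b=b_j$ and $J=J_j$. Either $j=1$ or $b_{j-1}<N$. In both cases $b_{j-1}\le2n$, so $b\le4n^2$. Hence the algorithm tries this value of $b$.

**Localizing the previous level.** Apply Lemma 3 to $J_{j-1}$. Write $D(x)=D_i$ for $x\in C_i$. By (7),
$$k:=\sum_iF(D_i)\le\frac{2\Omega wN}{b_{j-1}},\qquad\sum_xF(B_x\mid D(x)\cup J)\le2\Omega e_{j-1}wN\le\frac{u_jwN}4.\tag{8}$$

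Every point lies in at most $a$ of the sets $B_x$. Therefore
$$\sum_x\operatorname{Tr}\Sigma_{B_x\cap D(x)|J}(I+\Sigma_{D(x)|J})^{-1}\le a\sum_i\operatorname{Tr}P_{D_i|J}\le ak\le\frac{2\Omega wN}{M}\le\frac{u_0wN}4.\tag{9}$$
The last two steps use (6) and $M\ge\Lambda/\alpha\ge8\Omega/u_0$.

Let $T_i=\sum_{x\in C_i\cap U}P_{B_x|J}$. Apply the upper bound of Lemma 1 to each pair $(B_x,D(x))$ and sum over $x$. With $e_j\ge u_j$, (8) and (9), this gives
$$\ell\sum_i\operatorname{Tr}(T_iP_{D_i|J})\ge\frac{u_0wN}2 .$$

**Affinity within cells.** In Hilbert–Schmidt norm, $\sum_i\|P_{D_i|J}\|_{\rm HS}^2\le\sum_i\operatorname{Tr}P_{D_i|J}\le k$. By Cauchy–Schwarz and (8),
$$\sum_i\|T_i\|_{\rm HS}^2\ge\frac{u_0^2w^2N^2}{4\ell^2k}\ge\beta\,wNb,\qquad\text{where }\ \beta=\frac{u_0^2}{8\ell^2\Omega H}.$$
Since $H\le2n^{1/r}$, the definition of $\Lambda$ gives $\beta/(12L)\ge\alpha^2/\Lambda\ge1/n$.

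Because $P_{B_x|J}\preceq P_{A_x[w]|J}$,
$$\sum_{x,x':\,C(x)=C(x')}W(x,x')\ge\frac1w\sum_i\|T_i\|_{\rm HS}^2\ge\beta Nb .$$

**Thresholding.** Entries of size at most $2^{-3L}$ contribute at most $N^2/n^3\le\beta Nb/2$ to the last sum. Every other entry lies in $(\theta,2\theta]$ for one of the $3L$ thresholds. So for some $\theta$, at least $\beta Nb/(12L\theta)$ ordered same-cell pairs have $W(x,x')>\theta$.

The child with parameters $(w,b,\theta)$ is an $a'$-system with $a'=b/\theta\ge b_0>Ma$. Its purity is at least $\beta/(12L)\ge\alpha^2/\Lambda$. ∎

### 7.5 Proof of Theorem 1

**Running time.** A system has $O(L^3)$ children, and each is built in polynomial time by Lemma 2. One search visits $L^{O(\log L)}=n^{o(1)}$ systems. There are at most $n$ searches.

**One search.** Fix $q\ge1$. Take $r=q2^{q+1}$ and put
$$\Gamma=\Lambda^{2^q},\qquad M=\Gamma n^{1/q},\qquad R_0=L\,\Gamma^2n^{1/q}.$$
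We claim that the search returns a set with cost per point at most $R_0\rho$.

This is clear if it returns a point with $F(\{x\})\le\rho$. It is also clear if $\Gamma>n$, since singletons are candidates and cost at most $N\rho$. So assume $\Gamma\le n$. Then $q\le\log_2L$, and the search reaches depth $q$.

Put $\alpha_j=\Lambda^{1-2^j}$, so that $\alpha_0=1$. For $j<q$ we have
$$\alpha_{j+1}=\alpha_j^2/\Lambda\ge1/\Gamma\ge1/n,\qquad M\ge\Lambda/\alpha_j,\qquad ML/\alpha_j\le R_0 .$$
If the claim failed, the second alternative of Lemma 4 would hold $q$ times in succession. We would obtain an $a$-system with $a\ge M^q\ge\Gamma n$ and purity at least $\alpha_q=\Lambda/\Gamma$. But its purity is at most $n/a\le1/\Gamma$, a contradiction.

**The cover.** Let $A_1,A_2,\dots$ be the returned sets, and let $U_j$ be the uncovered set before $A_j$ is removed. Then
$$\sum_jF(A_j)\le R_0F(V)\sum_j\frac{|A_j|}{|U_j|}\le R_0(1+\log n)F(V).$$
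Each $A_j$ occupies at most $2s$ consecutive positions of the list, so it meets at most three blocks. By subadditivity and monotonicity of $F$, and by (3),
$$\sum_iS(\widehat C_i)\le3\sum_jF(A_j)\le3\ell(1+\log n)R_0\,S(V).$$

Our choice of $r$ gives $\Gamma^2\le n^{1/q}(2\omega\ell L)^{O(q4^q)}$. This proves the first bound for every $q$. The bound on $g$ follows from (1).

For the special cases, let $q$ grow sufficiently slowly in the first, and take $q=\lceil\frac13\log_2L\rceil$ in the second. ∎

### 7.6 Proof of Corollary 1

Let $G$ be the Gram matrix of the vectors $v_x$ in a cell $C$. Since $s\lambda=nt$, the fitted values on $C$ are $G(I+G)^{-1}y$. Their total variance is at most $\sigma^2S(C)$. Their total squared bias is
$$\|(I+G)^{-1}f^*\|^2\le\langle f^*,(I+G)^{-1}f^*\rangle=\min_{f\in\mathcal H}\Big\{\sum_{x\in C}(f(x)-f^*(x))^2+s\lambda\|f\|_{\mathcal H}^2\Big\}.$$
Use the same $f$ in all cells, sum, divide by $n$, and apply Theorem 1.

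In the Gaussian model, the posterior covariance of $f^*$ on $C$ given the responses in $C$ is $\sigma^2G(I+G)^{-1}$. So the two risks being compared are $\sigma^2\sum_iS(\widehat C_i)/n$ and $\sigma^2S(V)/n$. ∎

### 7.7 Proof of Theorem 2

**Continuity.** Let $\psi(x)=(1,K(x,x),\phi_x\otimes\phi_x)$, with the Hilbert–Schmidt norm on the last component. Then $\|\psi\|^2\le3$.

Write $z/(z+t)=z/t+\varphi(z)$, where $|\varphi'(z)|\le2z/t^2$. On positive operators of trace at most $1$, the map $\Sigma\mapsto\operatorname{Tr}\varphi(\Sigma)$ is therefore $(2/t^2)$-Lipschitz in Hilbert–Schmidt norm. The trace is itself a coordinate of the moment vector $\int\psi$. Hence the effective dimension of a sub-probability measure is a $(3/t^2)$-Lipschitz function of its moment vector.

**Uniform convergence.** Let $\widehat{\mathbb E}$ denote the average over a sample of size $n$, a multiple of $m$. Let $\Psi(x)=(\mathbf 1_{C_i}(x)\psi(x))_{i\le m}$. Let $\zeta$ be the largest of
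$$\|(\widehat{\mathbb E}-\mathbb E)\Psi\|,\qquad\sup_{\|\xi\|\le1}(\widehat{\mathbb E}-\mathbb E)\langle\xi,\Psi\rangle_+,\qquad\sup_{\|\xi\|\le1}(\widehat{\mathbb E}-\mathbb E)\max_i\langle\xi_i,\psi\rangle,$$
where $\xi=(\xi_1,\dots,\xi_m)$.

The vector contraction inequality [20] bounds the Rademacher average of a $1$-Lipschitz function of several coordinates by $\sqrt2$ times the average with an independent sign on each coordinate. With symmetrization and Cauchy–Schwarz, it gives $\mathbb E\zeta=O(\sqrt{m/n})$. So for any fixed $c_0>0$, some $n=O(m^5/t^8)$ ensures $\zeta\le c_0t^4/m^2$ with probability $0.95$. Condition on this event, with $c_0$ small.

**The sample satisfies Assumption 1.** The sample cells have size at most $2s$, and $S(V)\le S[1]+1/4$.

The set $\{\mathbb E[h\Psi]:0\le h\le1\}$ is convex and weakly compact, with support function $\xi\mapsto\mathbb E\langle\xi,\Psi\rangle_+$. So for each $B\subseteq V$ there is an $h$ with $\|\widehat{\mathbb E}[\mathbf 1_B\Psi]-\mathbb E[h\Psi]\|\le\zeta$. By continuity,
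$$\sum_iS(C_i\cap B)\le\omega\big(S(B)+\tfrac14\big)+\tfrac14 .$$
If $\operatorname{Tr}\Sigma_B\ge1$, then $S(B)\ge1/2$, and the right side is at most $2\omega S(B)$. Otherwise $\sum_iS(C_i\cap B)\le\operatorname{Tr}\Sigma_B\le2S(B)$. Thus Theorem 1 applies with $2\omega$.

**Extending the partition.** Let $\hat\mu=(\widehat{\mathbb E}[\mathbf 1_{\widehat C_i}\psi])_{i\le m}$. We match these moments by a perceptron-type iteration on $n$ fresh points $x'_j$. Start from $\xi^1=0$. Define the rule $i_j(x)=\arg\max_i\langle\xi^j_i,\psi(x)\rangle$, and let $\Psi_j(x)$ have $\psi(x)$ in position $i_j(x)$ and zeros elsewhere. Update
$$\xi^{j+1}=\xi^j+\hat\mu-\Psi_j(x'_j).$$
Only kernel evaluations are needed to apply these rules.

Write $\mu_j=\mathbb E_x\Psi_j(x)$. By the definitions of the rule and of $\zeta$,
$$\langle\xi^j,\hat\mu-\mu_j\rangle\le(\widehat{\mathbb E}-\mathbb E)\max_i\langle\xi_i^j,\psi\rangle\le\zeta\|\xi^j\|\le4n\zeta .$$
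Each increment has squared norm at most $12$. Hence $\mathbb E\|\xi^{n+1}/n\|^2\le8\zeta+12/n$.

Let $h_i(x)$ be the fraction of the $n$ rules that send $x$ to cell $i$. The moment vector of this randomized partition is $\mu=\frac1n\sum_j\mu_j$, and
$$\hat\mu-\mu=\frac{\xi^{n+1}}n+\frac1n\sum_j\big(\Psi_j(x'_j)-\mu_j\big).$$
The last term is a martingale average with second moment at most $3/n$. For small $c_0$ and a large enough constant in $n$, Markov's inequality gives $\|\hat\mu-\mu\|\le t^2/(3m)$ with probability $0.95$. On that event each cell has probability at most $2/m$, and
$$\sum_iS[h_i]\le R\,S(V)+1\le R\,(S[1]+1).\qquad∎$$

### 7.8 Proof of Proposition 1

**Part 1.** Let $Z=\sum_iP_{C_i\cap B}$. Then $Z\preceq\nu I$ and $Z\preceq\Sigma_B$. So
$$\operatorname{Tr}Z\le(1+\nu)\operatorname{Tr}Z(I+Z)^{-1}\le(1+\nu)S(B).$$

**Part 2.** Let $G_{ij}$ be the blocks of the Gram matrix of the $v_x$. The norm of $\sum_iP_{C_i}$ equals that of the block matrix with entries
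$$(I+G_{ii})^{-1/2}\,G_{ij}\,(I+G_{jj})^{-1/2}.$$
Each entry has norm at most $1$, so the interacting blocks contribute at most $\nu$. In the remaining blocks $G$ has entries at most $1/n$ in absolute value, so these contribute at most $1$. Apply Part 1.

**Part 3.** The product of the nonzero eigenvalues of a positive semidefinite integer matrix is a positive integer. Since $1+z\ge2\sqrt z$,
$$(\log2)\operatorname{rank}(A)\le F(A)\le\ell\operatorname{rank}(A).\tag{10}$$
Combine this with (3). ∎

### 7.9 Proof of Theorem 3

In this proof $N$ and $k$ are as in the Hypothesis. A *planting* is a copy of $G(k,k^{-4/5})$ on $k$ random vertices. Suppose the algorithm in the theorem exists.

**The reduction.** Put $m=\lceil N^{5/4}\rceil$, $s=\lceil k^{6/5}\rceil$ and $n=ms$, so that $n\sim N^{1.37}$. Add $m-1$ independent plantings to the input graph. Use the linear kernel on the following $n$ vectors, where the $e$'s are orthonormal:

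* $(e_u+e_v)/\sqrt2$ for each edge $uv$ of the resulting graph, in lexicographic order;
* $e'_j/\sqrt2$ for $mk$ further coordinates;
* as many zero vectors as are needed.

Reject if there are too many edges. Otherwise run the algorithm with $\lambda=1/(2n)$. Accept if it returns a balanced partition in which some cell contains a nonempty set of edges *of the input graph* with at least five times as many edges as vertices. This can be checked in polynomial time by a densest-subgraph computation.

**The null case.** Acceptance requires a subgraph of $G(N,N^{-3/4})$ with $u\le s$ vertices and $5u$ edges. This has probability at most $\sum_{u\le s}(Nu^5N^{-15/4})^u=o(1)$.

**The planted case: a good partition exists.** The graph is now the union of $G(N,N^{-3/4})$ and $m$ independent plantings, with vertex sets $Q_1,\dots,Q_m$. With probability $1-o(1)$, the background graph has at most $m$ edges, and every planting has between $k^{6/5}/4$ and $3k^{6/5}/4$ edges.

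Give each cell the edges of one planting, assigning repeated edges once. Add at most one background edge and $k$ of the further coordinates, and fill with zeros. Each cell has rank at most $2k+1$. Each further coordinate contributes $1/2$ to $S_\lambda$, so
$$mk/2\le S_\lambda\le mk/2+N\le mk .$$
Hence $g^*\le5$.

**Small vertex sets meet few plantings twice.** For a vertex set $X$, let $Z_j(X)=|X\cap Q_j|$ if this is at least $2$, and $Z_j(X)=0$ otherwise. If $|X|\le2s$, then for large $N$,
$$\mathbb P(|X\cap Q_j|\ge i)\le(2sk/N)^i\le N^{-3i/4}.$$
So $\mathbb E\,N^{Z_j(X)/10}\le1+2N^{-1.3}$, and the product of these expectations over $j$ is at most $2$. Markov's inequality gives $\mathbb P\big(\sum_jZ_j(X)\ge20|X|\big)\le2N^{-2|X|}$. By a union bound, with probability $1-o(1)$,
$$\sum_jZ_j(X)\le20|X|\qquad\text{whenever }|X|\le2s.\tag{11}$$

**A good partition exposes most plantings.** Suppose the algorithm succeeds. Let $X_i$ be the set of vertices touched by the edges in output cell $i$, so that $|X_i|\le2s$.

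A minimal subset of these edges covering $X_i$ has at least $|X_i|/2$ edges, each with a private vertex. As $nt=1/(2m)$, the corresponding vectors $v_x$ have Gram matrix $\succeq I$. So the cell has effective dimension at least $|X_i|/4$, and
$$\sum_i|X_i|\le4n^{1/100}mk .$$

By (11), at least $90\%$ of the plantings $j$ satisfy $\sum_iZ_j(X_i)\le800\,n^{1/100}k$. The edges of planting $j$ in cell $i$ touch at most $Z_j(X_i)$ vertices. So for each such $j$, some cell contains edges of that planting with edge-to-vertex ratio at least
$$\frac{k^{1/5}}{3200\,n^{1/100}}\longrightarrow\infty .$$

The algorithm sees only the union graph, and the $m$ plantings are exchangeable. The planting in the input graph is therefore among those exposed with probability at least $0.9\cdot\frac23-o(1)$. The test has advantage $0.6-o(1)$, contradicting the Hypothesis. ∎
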